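# UNIFORM CHI-SQUARE CALIBRATION OF MULTISCALE MARTINGALE MMD TESTS WITHOUT LOGARITHMIC LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Martingale maximum mean discrepancy tests combine several diffusion scales on a compact manifold in one pass and without resampling. Their known chi-square limits require a fixed grid, use a covariance threshold when scales are redundant, and lose a logarithmic factor in power. We remove these restrictions by orthonormalizing the increments within blocks of $B$ pairs. For $n$ pairs and any $L\le B$ kernels, the null law of the resulting statistic is within $O(B/n)$ of $\chi^2_L$. This order is optimal. The constant does not depend on $L$, on the null law or on the kernels, which may be chosen from the pooled data. With sufficiently long blocks, the test detects alternatives on a fixed grid at the parametric rate. On fine grids of polynomially growing size, with no separation between diffusion times, the statistic has a noncentral chi-square approximation. Its noncentrality reaches that of the complete U-statistic, and a lower bound shows that no test has a larger constant.

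## 1 INTRODUCTION

In an analysis of homing-pigeon bearings, Anonymous (2027) found that doubling every kernel in a multiscale test changed the degrees of freedom of one comparison from two to three. Its adjusted $p$-value moved from 0.018 to 0.043, although the data and the spatial scales were the same. The cause was a threshold that decides which combinations of nearly redundant kernels to keep. Such redundancy grows as more scales are examined, and many scales are needed when the width of a difference is unknown. We consider this problem for independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$ on a compact Riemannian manifold, with null hypothesis $H_0:P=Q$.

The maximum mean discrepancy (MMD) measures the difference through a kernel (Gretton et al., 2012). Shrinking its bandwidth gives sensitivity to fine alternatives (Li and Yuan, 2024; Cheng and Xie, 2024). Several kernels can be combined by multiple testing, a soft maximum or a Mahalanobis form, with critical values obtained by resampling (Schrab et al., 2023; Biggs et al., 2023; Chatterjee and Bhattacharya, 2025). Cross-MMD has a normal reference and optimal separation rates for one kernel, but it uses only the contrasts that straddle a sample split (Shekhar et al., 2022; Kim and Ramdas, 2024).

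Martingale MMD evaluates each new pair against a witness built from earlier pairs. Chatterjee and Ramdas (2026) give a chi-square limit for a fixed family of kernels with invertible covariance, and minimax rates for reweighted single-kernel versions. Li et al. (2026) obtain time-uniform inference, again in fixed dimension and with invertible covariance.

The closest results are Theorems 3.4 and 3.5 of Anonymous (2027), which allow a singular covariance $\boldsymbol\Gamma$ by thresholding its estimate. Their rank-adaptive statistic converges to $\chi^2_{\operatorname{rank}\boldsymbol\Gamma}$ for a fixed grid and a fixed null law, with covariance error $O_{\mathbb P}\{(\log n)^{-1/2}\}$. Its local noncentrality is $n^2\boldsymbol d^\top\boldsymbol\Gamma^+\boldsymbol d/\log n$, where $\boldsymbol d$ lists the squared MMDs. Growing spectral truncations and estimated Laplacians are left open there.

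We keep the predictable witnesses and the order of computation, and change the normalization. The new statistic satisfies a finite-sample chi-square approximation that is uniform over null laws and kernels and permits any $L=o(n)$. On a fixed grid, its detection scale is $n^{-1/2}$ in place of $(\log n)^{1/4}n^{-1/2}$. On growing fine grids, its noncentrality reaches $n^2\boldsymbol d^\top\boldsymbol\Gamma^{-1}\boldsymbol d/2$, and the factor $1/2$ is optimal among all tests.

Several ingredients have precedents. Eaton and Efron (1970) reduce Hotelling's statistic to a projection of random signs. Sequential and batchwise standardization appear in Luedtke and van der Laan (2016) and Zhang et al. (2020). Our normal approximation adapts the method of Bolthausen (1982) to a radial process. Klartag and Sodin (2012) showed that unequal weights can give error $1/m$ for $m$ independent summands, and Dedecker et al. (2024) study random weights for scalar martingales. The lower bound uses a random-sign prior (Ingster and Suslina, 2003) and parallels the minimaxity of kernel tests in white noise (Ermakov, 2003). Section 2 defines the test, Section 3 states the results and Section 4 gives examples. All proofs are in the appendix.

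## 2 METHODOLOGY

### 2.1 GEOMETRIC SETUP AND KERNEL CONTRASTS

Let $M$ be a closed connected Riemannian manifold of dimension $d$, with volume measure $\mathfrak m$ scaled to be a probability. Denote its Laplace eigenvalues by $0=\lambda_0<\lambda_1\le\cdots$ and its real orthonormal eigenfunctions by $\varphi_j$. The diffusion kernel at time $a$ with cutoff $\Lambda$ is

$$p_{a,\Lambda}(x,y)=\sum_{\lambda_j\le\Lambda}e^{-a\lambda_j}\varphi_j(x)\varphi_j(y),\qquad p_a=p_{a,\infty}.$$

Put $Z_i=(X_i,Y_i)$. Symmetric measurable kernels $k_1,\dots,k_L$ define contrasts

$$h_\ell\{(x,y),(x',y')\}=k_\ell(x,x')-k_\ell(x,y')-k_\ell(y,x')+k_\ell(y,y'),$$

which we collect in a vector $\boldsymbol h$. For nonrandom bounded positive definite kernels and independent $Z,Z'\sim P\otimes Q$, write

$$\boldsymbol d=\mathbb E\boldsymbol h(Z,Z')=(\Delta_1^2,\dots,\Delta_L^2)^\top,\qquad \boldsymbol\Gamma=\mathbb E\{\boldsymbol h(Z,Z')\boldsymbol h(Z,Z')^\top\}.$$

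Here $\Delta_\ell$ is the MMD for $k_\ell$.

### 2.2 BLOCKWISE PREDICTABLE WITNESSES

Let $n=mB$, discarding a remainder if necessary. Block $b$ has indices $I_b=\{N_b+1,\dots,N_b+B\}$, where $N_b=(b-1)B$. For $b\ge2$, the witnesses are held fixed throughout the block:

$$\boldsymbol D_i=\frac1{N_b}\sum_{j\le N_b}\boldsymbol h(Z_i,Z_j),\qquad i\in I_b.$$

Assume $L\le B$. If $\sum_{i\in I_b}\boldsymbol D_i\boldsymbol D_i^\top$ is invertible, write it as $R_b^\top R_b$, with $R_b$ upper triangular with positive diagonal. The block score is

$$\boldsymbol T_b=R_b^{-\top}\sum_{i\in I_b}\boldsymbol D_i.\tag{1}$$

The following description also covers singular blocks. Fix a Borel total order on $M$. Let $\sigma_i=1$ if $X_i$ precedes $Y_i$ and $\sigma_i=-1$ if it follows, and toss a fair coin if $X_i=Y_i$. Apply Gram–Schmidt to the columns of the $B\times L$ matrix with rows $\sigma_i\boldsymbol D_i^\top$. Whenever a residual vanishes, replace that column by the first standard basis vector outside the current span. This produces a matrix $U_b$ with orthonormal columns. Set

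$$\boldsymbol T_b=U_b^\top(\sigma_i)_{i\in I_b}.\tag{2}$$

For a nonsingular block, (2) equals (1), so the order and the coins have no effect.

### 2.3 MULTISCALE STATISTIC

Choose an integer $1\le u\le m/4$ and put $\varepsilon=u/m$. The first $u$ blocks only train the witnesses, and the last $u$ are tapered. Set $\omega_b=0$ for $b\le u$ and

$$\omega_b=t_b\sqrt{\frac{b-1}{\Omega}},\qquad t_b=\min\Big\{1,\frac{m+1-b}{u}\Big\},\qquad u<b\le m,$$

where $\Omega$ makes $\sum_b\omega_b^2=1$. The block-orthonormalized (BO) statistic is

$$\boldsymbol W_n=\sum_{b>u}\omega_b\boldsymbol T_b,\qquad Q_n^{\rm BO}=\|\boldsymbol W_n\|^2.$$

The test rejects when $Q_n^{\rm BO}>\chi^2_{L,1-\alpha}$. For $L=1$, its one-sided version rejects when $W_n>z_{1-\alpha}$.

Gram–Schmidt is unaffected if a kernel is multiplied by a positive constant, or if a combination of earlier kernels is added to it. We call this *triangular invariance*. It makes the test independent of kernel normalization.

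### 2.4 SPECTRAL COMPUTATION AND TUNING

With $J$ modes, running feature sums give all increments in $O(nLJ)$ operations, and orthonormalization takes $O(nL^2)$. This matches the order of the rank-adaptive statistic. The cost of training and tapering is measured by

$$e_n=\frac2{m^2}\Big(\sum_b\omega_b\sqrt{b-1}\Big)^2\in[1-2\varepsilon,\,1];\tag{3}$$

the bounds are checked in Section B.

We list diffusion times in increasing order. For other positive definite families, we replace $k_1$ by the sum of all the kernels, which preserves their span. In both cases $k_1-k_\ell$ is positive semidefinite, so $\Delta_1\ge\Delta_\ell$ and $\Gamma_{11}\ge\Gamma_{\ell\ell}$.

Exactly redundant kernels can be removed beforehand. Delete $k_\ell$, $\ell\ge2$, if the vector $\{h_\ell(Z_{2i-1},Z_{2i})\}_{i\le n/2}$ lies in the span of its predecessors. For fixed laws and kernels, the averaged Gram matrix of these vectors almost surely annihilates the null space of $\boldsymbol\Gamma$ and converges to $\boldsymbol\Gamma$. Hence, if $\boldsymbol\Gamma\ne0$, the number retained eventually equals $\operatorname{rank}\boldsymbol\Gamma$.

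## 3 THEORETICAL RESULTS

We begin with calibration, then give a finite-sample power bound, and finally identify the noncentral limit and its optimal constant. Sections B to E contain the proofs in this order.

### 3.1 NULL CALIBRATION FOR ARBITRARY GRIDS

Let $\mathcal G$ be the $\sigma$-field generated by the unordered pairs $\{X_i,Y_i\}$, $i\le n$. It determines the pooled sample and the outcome of the deletion rule.

**Theorem 3.1** (Uniform multiscale null law)**.** *Suppose $P=Q$. Let $1\le L\le B$, where $L$ and the kernels may depend measurably on $\mathcal G$. There is an absolute constant $C$ such that, almost surely,*

$$\sup_x\big|\mathbb P(Q_n^{\rm BO}\le x\mid\mathcal G)-F_{\chi^2_L}(x)\big|\le\frac{C}{\sqrt\varepsilon}\,\frac Bn.\tag{4}$$

*The same bound holds between the conditional law of $\boldsymbol W_n$ and $N(0,I_L)$, uniformly over all Euclidean balls. In addition,*

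$$\mathbb E(e^{tQ_n^{\rm BO}}\mid\mathcal G)\le(1-2t)^{-L/2},\qquad 0\le t<1/2.\tag{5}$$

*Conversely, let $L=1$ and use any nonrandom weights with $\sum_b\omega_b^2=1$. For some null law and some continuous positive definite kernel, the Kolmogorov distance from $Q_n^{\rm BO}$ to $\chi_1^2$ is at least $cB/n$, with $c>0$ absolute.*

For fixed $\varepsilon$, taking $B=L$ gives error $O(L/n)$. For a fixed grid, the deletion rule recovers the limit $\chi^2_{\operatorname{rank}\boldsymbol\Gamma}$ of Anonymous (2027, Theorem 3.4) without a threshold. Calibration does not rely on recovering that rank, since (4) holds for whatever number of kernels is kept. The diffusion times, the spectral cutoff and even the Laplacian may be estimated from the pooled testing sample. Inequality (5) also supplies conservative Chernoff critical values at every sample size.

### 3.2 POWER WITHOUT LOGARITHMIC LOSS

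**Theorem 3.2** (Finite-sample power)**.** *Let $k_1$ be nonrandom, continuous and positive definite, and put $K=\sup_z h_1(z,z)$. Let $B\ge\sqrt n\log n$. For any $P,Q$ with $\Delta_1>0$, define*

$$\gamma=\sqrt{\Gamma_{11}}+\frac{K\sqrt n\log n}{B},\qquad y=\frac{n\Delta_1^2}{\gamma}.$$

*Whatever the remaining kernels are,*

$$\mathbb P(Q_n^{\rm BO}\le cy)\le\frac{C}{\varepsilon y},$$

*where $c,C>0$ are absolute constants.*

Since $\gamma\le2K$, a fixed grid and fixed $\varepsilon$ give power tending to one whenever $n\max_\ell\Delta_\ell^2\to\infty$. No convergence of the laws or their covariances is needed. By comparison, under the hypotheses of Anonymous (2027, Theorem 3.5), the rank-adaptive test has limiting power $\alpha$ whenever $n\max_\ell\Delta_\ell^2=o(\sqrt{\log n})$.

### 3.3 NONCENTRAL LIMIT ON GROWING GRIDS

In this subsection all quantities except $M$ and a constant $c_0>0$ may depend on $n$. Take nonrandom times $0<a_1<\dots<a_L$ and put

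$$A=\sum_{\ell=1}^La_\ell,\qquad \Lambda_0=(d+2)\frac L{a_1}\log\frac L{a_1}.$$

We use all the kernels $k_\ell=p_{a_\ell,\Lambda}$, with a common cutoff $\Lambda\in[\Lambda_0,\infty]$. Assume that $P$ and $Q$ have densities in $[c_0,1/c_0]$ with respect to $\mathfrak m$. Write $\theta_j=\int\varphi_j\,\mathrm d(P-Q)$ and

$$\tau_n=\frac{L^2}{B}\Big(1+\frac{\Lambda_0^{d/2}}{\varepsilon n}\Big)+L^3A^{d/2}+nL\sum_{j\ge1}\theta_j^2\min(A,\lambda_j^{-1})^{d/2}.$$

The three terms are small when the blocks are long, the diffusion times are short and the alternative is local, respectively. Lemma A.3 shows that $\boldsymbol\Gamma$ is invertible when $L^4A$ is small. Let $\boldsymbol\Gamma=R^\top R$ be its Cholesky factorization and set

$$\boldsymbol\nu_n=n\sqrt{e_n/2}\,R^{-\top}\boldsymbol d,\qquad \|\boldsymbol\nu_n\|^2=e_n\frac{n^2}{2}\boldsymbol d^\top\boldsymbol\Gamma^{-1}\boldsymbol d.$$

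**Theorem 3.3** (Growing-grid noncentral limit)**.** *Suppose that*

$$m\to\infty,\qquad L^4A\to0,\qquad L\|P-Q\|_{\rm TV}\to0,\qquad (mL+\|\boldsymbol\nu_n\|^2)\tau_n\to0.\tag{6}$$

*Then the difference between the law of $\boldsymbol W_n$ and $N(\boldsymbol\nu_n,I_L)$ tends to zero uniformly over Euclidean balls. In particular,*

$$\sup_x\big|\mathbb P(Q_n^{\rm BO}\le x)-\mathbb P\{\chi^2_L(\|\boldsymbol\nu_n\|^2)\le x\}\big|\to0.$$

Neither the gaps between times nor the smallest eigenvalue of $\boldsymbol\Gamma$ needs a lower bound. The proof uses inequalities for exponential sums that remain uniform as exponents merge. When $\varepsilon\to0$, the factor $e_nn^2/2$ is asymptotic to $\binom n2$, the number of terms in the complete U-statistic. The next result shows that no procedure can increase it.

**Theorem 3.4** (Optimality of the noncentrality)**.** *Fix $L$, $\mu>0$ and $\kappa,\alpha\in(0,1)$. Let $\Lambda=\infty$, $n^\kappa\le a_\ell^{-d/2}\le n^{2-\kappa}$ for all $\ell$, $m\le n^{\kappa/4}$ and $\varepsilon\to0$. Consider any sequence of tests of asymptotic level at most $\alpha$ under $P=Q=\mathfrak m$. There are alternatives satisfying the hypotheses of Theorem 3.3, with $n^2\boldsymbol d^\top\boldsymbol\Gamma^{-1}\boldsymbol d/2\to\mu^2$, along which*

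$$\limsup_n\mathbb P(\text{reject})\le\Phi(\mu-z_{1-\alpha}),$$

*where $\Phi$ is the standard normal distribution function. For $L=1$, the one-sided BO test has exactly this limiting power along every such sequence.*

A statistic with null limit $\chi_L^2$ and alternative limit $\chi^2_L(c\mu^2)$, $c>1$, would violate this bound for large $\mu$. For $L>1$, the claim concerns this constant. It does not assert that chi-square aggregation is most powerful.

## 4 EXAMPLES

Throughout this section $\varepsilon$ is bounded away from zero.

**A fixed grid.** Take $B$ to be at least $\sqrt n\log n$ and of that order. The size is $\alpha+O(n^{-1/2}\log n)$ uniformly over null laws. The same test has power tending to one whenever $\sqrt n\max_\ell\Delta_\ell\to\infty$.

**Increasingly fine alternatives.** Suppose the densities are uniformly bounded and $\sum_j\lambda_j^s\theta_j^2\le1$, with $s>d/4$. Take fixed $L$, $k_1=p_a$ with $a=n^{-4/(4s+d)}$, and $n^{1/2+d/(4s+d)}\log n\le B=o(n)$. By (10) below, $K$ and $\Gamma_{11}$ are $O(a^{-d/2})$, so $\gamma=O(a^{-d/4})=O(na^s)$. Also $\Delta_1^2\ge e^{-1}(\sum_j\theta_j^2-a^s)$. Theorem 3.2 gives consistency whenever the $L^2$ distance between the densities is of larger order than $n^{-2s/(4s+d)}$, the classical Sobolev testing rate.

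**A crowded grid.** On a surface, take any $L\le n^{1/15}$ distinct times in $[1/n,2/n]$ and $m\asymp n^{1/4}$. Assume the density bounds of Section 3.3 and $\sum_j\theta_j^2=O(L^{1/4}n^{-1/2})$. Then $\tau_n=O(n^{-7/20})$ and $mL=O(n^{19/60})$, while Lemma A.3(i) gives $\|\boldsymbol\nu_n\|^2=O(L^{5/2})$. Thus (6) holds. A signal of this size carried by eigenvalues below $n$ has noncentrality at least of order $\sqrt L$, so the example includes alternatives with nontrivial power.

## 5 CONCLUDING REMARKS

Normalizing each block makes the conditional null covariance exactly the identity. Calibration then no longer depends on a covariance estimate that converges logarithmically. This permits arbitrary grids and allows weights that recover the signal of the complete U-statistic.

The results concern the BO statistic and give no new rate for the rank-adaptive statistic itself. Short blocks give the best calibration bound, whereas our power results need long ones. Likewise, fixed $\varepsilon$ gives the parametric rate, whereas full efficiency needs $\varepsilon\to0$, however slowly. The powers of $L$ and $m$ in (6) are not claimed to be sharp. Power with an estimated Laplacian and performance in small samples remain to be studied; no simulations were run.

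## A PRELIMINARY BOUNDS AND MARTINGALE TOOLS

The positive constants $c,C$ can differ between occurrences. They are absolute in Lemma A.1 and Sections B and C. In Lemma A.3 and Section D they depend only on $M$ and $c_0$.

**Lemma A.1** (Dimension-free approximation on balls)**.** *Let $(\mathcal F_b)_{b=0}^m$ be a filtration. Let $\boldsymbol\sigma_b$ be uniform on $\{-1,1\}^B$, $\mathcal F_b$-measurable and independent of $\mathcal F_{b-1}$. Let $U_b$ be an $\mathcal F_{b-1}$-measurable $B\times L$ matrix with orthonormal columns. For nonrandom weights with $\sum_b\omega_b^2=1$ and $\eta>0$, put $s_b=\eta^2+\sum_{i>b}\omega_i^2$. There is an absolute $c_*\in(0,1]$ such that $\sum_b\omega_b^4s_b^{-2}\le c_*$ implies*

$$\sup_{\mathcal B\ \mathrm{ball}}\Big|\mathbb P\Big(\sum_b\omega_bU_b^\top\boldsymbol\sigma_b\in\mathcal B\Big)-\mathbb P(G\in\mathcal B)\Big|\le C\Big(\eta+\sum_b\omega_b^4s_b^{-3/2}\Big),$$

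*where $G\sim N(0,I_L)$.*

*Proof.* Take $G$ independent of everything else. For a radius $t\ge0$, $s>0$ and $v\ge Ls$, define

$$\phi_s(v)=\mathbb P(\|x+\sqrt sG\|\le t)\ \text{ where }\|x\|^2=v-Ls,\qquad \psi_s(r)=\Big(1+\frac{|r-t|}{\sqrt s}\Big)^{-2}.$$

**Step 1: radial derivatives.** We show that

$$|\phi_s^{(j)}(v)|\le C(sv)^{-j/2}\psi_s(\sqrt v),\qquad 1\le j\le4.\tag{7}$$

The variable $\Xi=\|x+\sqrt sG\|^2/(2s)$ is a gamma mixture with shape $N+L/2$, where $N$ is Poisson with mean $\vartheta=(v-Ls)/(2s)$. Let $E=\{2s\Xi\le t^2\}$. For $\vartheta>0$, differentiating the Poisson weights gives $\partial_\vartheta^j\mathbb P(E)=\mathbb E(\mathbf 1_E\Psi)$. Here $\Psi$ is a Charlier polynomial with mean zero and variance $j!\vartheta^{-j}$.

Summing by parts in $N$ gives the same identity, for all $\vartheta\ge0$, with

$$\Psi=\sum_{i=0}^j\binom ji(-1)^{j-i}\frac{\Xi^i}{(N+L/2)_i},$$

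where $(\cdot)_i$ is the rising factorial. Given $N$, this Laguerre polynomial has mean zero and variance $j!/(N+L/2)_j\le j!(L/2)^{-j}$. Since $\max(\vartheta,L/2)\ge v/(4s)$, Cauchy–Schwarz yields

$$|\phi_s^{(j)}|\le\sqrt{j!}\,(sv)^{-j/2}\{\phi_s(1-\phi_s)\}^{1/2}.$$

Gaussian moments give $\mathbb E(\|x+\sqrt sG\|^2-v)^4\le Cs^2v^2$, and hence $\mathbb E(\|x+\sqrt sG\|-\sqrt v)^4\le Cs^2$. By Markov's inequality, $\phi_s(1-\phi_s)\le C\psi_s(\sqrt v)^2$. This proves (7).

The mixture representation also shows that $\|x+G\|$ has density at most $C$, because the chi densities with at least one degree of freedom are uniformly bounded.

**Step 2: one replacement.** Fix $x$, a weight $w$ and a matrix $U$ with orthonormal columns. Let $T$ be either $U^\top\boldsymbol\sigma$ or a standard Gaussian vector, and put $V=\|T\|^2-L$. In both cases $T$ is symmetric with covariance $I_L$, and

$$\mathbb EV^2\le2L,\quad |\mathbb EV^3|\le8L,\quad \mathbb EV^4\le CL^2,\quad |\mathbb E\langle x,T\rangle^2V|\le2\|x\|^2,\quad \mathbb E\langle x,T\rangle^4\le3\|x\|^4.$$

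To check the sign case, let $\Pi$ be $UU^\top$ with its diagonal set to zero. Then $V=\boldsymbol\sigma^\top\Pi\boldsymbol\sigma$, $\|\Pi\|_{\rm op}\le1$ and $\operatorname{tr}\Pi^2\le L$. Expansion gives $\mathbb EV^2=2\operatorname{tr}\Pi^2$, $\mathbb EV^3=8\operatorname{tr}\Pi^3$ and $\mathbb E\langle x,T\rangle^2V=2(Ux)^\top\Pi Ux$. Bonami's inequality for quadratic polynomials in signs gives $\mathbb EV^4\le81(\mathbb EV^2)^2$ (O'Donnell, 2014, Chapter 9).

Put $v=\|x\|^2+L(w^2+s)$ and $z=(2w\langle x,T\rangle+w^2V)/\sqrt{sv}$. Then $\|x+wT\|^2+Ls=v+z\sqrt{sv}$ and $\mathbb Ez=0$. Because $v\ge Ls$ and $v\ge Lw^2$, the moment bounds give

$$\Big|\mathbb Ez^2-\frac{4w^2\|x\|^2}{sv}\Big|+|\mathbb Ez^3|+\mathbb Ez^4\le\frac{Cw^4}{s^2}.$$

For $v'$ between $v$ and $v+z\sqrt{sv}$, we have $|\sqrt{v'}-\sqrt v|\le\sqrt s|z|$. Consequently $\psi_s(\sqrt{v'})\le(1+|z|)^2\psi_s(\sqrt v)$.

We claim that the remainder in the third-order Taylor expansion of $\phi_s(v+z\sqrt{sv})$ about $v$ is at most $Cz^4\psi_s(\sqrt v)$. If $|z|\le1/2$, then $v'\ge v/2$, and (7) with $j=4$ proves this. If $|z|>1/2$, integrate (7) with $j=1$ in the variable $\sqrt{v'}$. This bounds the increment of $\phi_s$ by $C|z|(1+|z|)^2\psi_s(\sqrt v)$. The three nonconstant Taylor terms are at most $C|z|^j\psi_s(\sqrt v)$, so the claim holds again.

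It follows that $\mathbb E\phi_s(\|x+wT\|^2+Ls)$ differs between the two choices of $T$ by at most

$$Cw^4s^{-2}\psi_s(\sqrt v).\tag{8}$$

For Gaussian $T$, this expectation equals $\phi_{s+w^2}(v)$.

**Step 3: anti-concentration.** Fix $x_0$ and set

$$x_b=x_0+\sum_{i\le b}\omega_iU_i^\top\boldsymbol\sigma_i,\qquad r_b=(\|x_b\|^2+Ls_b)^{1/2},\qquad r_{m+1}=\|x_m+\eta G\|.$$

Let $\delta$ be the Kolmogorov distance between $r_{m+1}$ and $\|x_0+\sqrt{s_0}G\|$. By Step 2, $(r_b^2)$ is a martingale whose $b$th increment has conditional variance at most $4\omega_b^2r_{b-1}^2$, with $\eta$ as the weight of step $m+1$. Thus $\mathbb E\{(r_{m+1}^2-r_b^2)^2\mid\mathcal F_b\}\le4s_br_b^2$, and therefore

$$\mathbb E\{(r_{m+1}-r_b)^2\mid\mathcal F_b\}\le4s_b.$$

In particular, $|r_{m+1}-r_b|\le3\sqrt{s_b}$ with conditional probability at least $1/2$. The density bound in Step 1 now gives $\mathbb P(r_b\in I)\le C(|I|+\sqrt{s_b}+\delta)$ for every interval $I$. Summing over intervals of length $\sqrt{s_b}$ gives

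$$\mathbb E\psi_{s_b}(r_b)\le C(\sqrt{s_b}+\delta).\tag{9}$$

**Step 4: summation and removal of smoothing.** The hypothesis implies $\omega_b^2\le s_b$, so $s_b\le s_{b-1}\le2s_b$. Telescope $\mathbb E\phi_{s_b}(r_b^2)$ from $b=0$ to $m$, apply (8) and (9), and take the supremum over $t$. This gives

$$\delta\le C\sum_b\omega_b^4s_b^{-2}(\sqrt{s_b}+\delta).$$

For small enough $c_*$, we obtain $\delta\le C\sum_b\omega_b^4s_b^{-3/2}$. Conditional Chebyshev and (9) also give

$$|\mathbb P(r_m\le t)-\mathbb P(r_{m+1}\le t)|\le\mathbb E\min\{1,4\eta^2/(r_m-t)^2\}\le C(\eta+\delta).$$

This last bound holds with $\delta=0$ when all increments are Gaussian. Since $r_m$ is a strictly increasing function of $\|x_m\|$, the triangle inequality proves the lemma for balls centered at $-x_0$. The point $x_0$ was arbitrary. □

**Lemma A.2** (Two elementary bounds)**.**

*(i) Let $V_1,\dots,V_n$ be i.i.d., let $F$ be a symmetric square-integrable vector-valued kernel, and let $\sum_{j<i}c_{ij}^2=1$. Then*

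$$\mathbb E\Big\|\sum_{j<i}c_{ij}\{F(V_i,V_j)-\mathbb EF\}\Big\|^2\le\mathbb E\|F\|^2+2n\,\mathbb E\|\mathbb E\{F(V_1,V_2)\mid V_1\}\|^2.$$

*(ii) If $E$ is symmetric with Frobenius norm $\|E\|_F\le1/4$, the Cholesky factor $R$ of $I+E$ satisfies $\|R-I\|_F\le\|E\|_F$.*

*Proof.* For (i), use the Hoeffding decomposition. The degenerate terms are orthogonal and contribute at most $\mathbb E\|F\|^2$. By Cauchy–Schwarz, the squared coefficients of the linear terms sum to at most $2n$.

For (ii), the triangular matrix $X=R-I$ satisfies $X+X^\top=E-X^\top X$. Hence $x=\|X\|_F$ obeys $x^2-\sqrt2x+\|E\|_F\ge0$. By continuity along $tE$, $0\le t\le1$, $x$ is at most the smaller root of this quadratic. That root is at most $\|E\|_F$. □

The next lemma uses two published results. The local Weyl law (Hörmander, 1968) gives, uniformly in $x\in M$ and $\lambda\ge0$,

$$\sum_{0<\lambda_j\le\lambda}\varphi_j(x)^2=c_M\lambda^{d/2}+O\{(1+\lambda)^{(d-1)/2}\},\qquad\text{so that}\qquad p_a(x,x)\asymp a^{-d/2}\quad(0<a\le1).\tag{10}$$

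Newman's inequality (Newman, 1976) states that $\|f'\|_\infty\le11A\|f\|_\infty$ on $[0,\infty)$ for every $f$ in $\mathcal E=\operatorname{span}\{e^{-a_\ell\lambda}:\ell\le L\}$.

For $f\in\mathcal E$, put $\bar\varphi_j(x,y)=\varphi_j(x)-\varphi_j(y)$ and

$$h_f(z,z')=\sum_{0<\lambda_j\le\Lambda}f(\lambda_j)\bar\varphi_j(z)\bar\varphi_j(z').$$

These functions are the linear combinations of the contrasts in Section 3.3.

**Lemma A.3** (Bounds uniform over diffusion grids)**.** *In the setting of Section 3.3, suppose $L^4A$ is below a constant depending only on $M$. Then $\mathbb Eh_f^2>0$ for every nonzero $f\in\mathcal E$. If $\mathbb Eh_f^2=1$, then:*

*(i) $f(\lambda)^2\le CL\min(A,\lambda^{-1})^{d/2}$ for all $\lambda\ge0$;*

*(ii) $\sup_z\mathbb Eh_f(z,Z')^2\le C$ and $\sup h_f^2\le C\Lambda_0^{d/2}$;*

*(iii) the integral operator with kernel $h_f$ on $L^2(P\otimes Q)$ has squared norm at most $CLA^{d/2}$.*

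*Proof.* Normalize first by $c_M\int_0^\infty f^2\,\mathrm d(\lambda^{d/2})=1$. We prove the three bounds and $\mathbb Eh_f^2\asymp1$ under this normalization. The lemma then follows by rescaling.

**Step 1: pointwise envelope.** We use the shift-invariance argument of Borwein and Erdélyi (2006). Fix $\lambda>0$. The squares of an orthonormal basis of $\mathcal E$ in $L^2[0,\lambda/2]$ have total integral $L$, so their sum is at most $2L/\lambda$ at some point $t$ of this interval. Apply Cauchy–Schwarz at $t$ to $f(\cdot+\lambda-t)\in\mathcal E$. This gives

$$f(\lambda)^2\le\frac{2L}{\lambda}\int_{\lambda/2}^{3\lambda/2}f^2\le CL\lambda^{-d/2}.$$

Let $\lambda_*$ maximize $|f|$ on $[0,\infty)$. If $\lambda_*\ge1/A$, the display gives $\|f\|_\infty^2\le CLA^{d/2}$. Otherwise, Newman's inequality gives $|f|\ge\|f\|_\infty/2$ on $[\lambda_*,\lambda_*+1/(22A)]$. This interval has $\mathrm d(\lambda^{d/2})$-measure at least $cA^{-d/2}$, so the same bound holds. This proves (i).

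**Step 2: comparison with the spectral sum.** By Rolle's theorem, $f$ and $f'$ each have at most $L-1$ real zeros. The variation of $f^2$ on any interval is therefore at most $2L$ times its supremum there. Integrate the remainder in (10) by parts and split the integral at the points $2^i/A$, $i\ge0$. By (i),

$$\Big|\sum_{j\ge1}f(\lambda_j)^2\varphi_j(x)^2-1\Big|\le C\int_0^\infty|(f^2)'|(1+\lambda)^{(d-1)/2}\,\mathrm d\lambda\le CL^2A^{1/2}.\tag{11}$$

**Step 3: spectral tail.** Let $S$ denote translation by $\lambda/L$. The operator $\prod_\ell(S-e^{-a_\ell\lambda/L})$ annihilates $f$. Evaluating this identity at zero gives

$$|f(\lambda)|\le\min\Big\{1,\prod_\ell(1+e^{-a_\ell\lambda/L})-1\Big\}\|f\|_\infty\le2Le^{-a_1\lambda/L}\|f\|_\infty.$$

Split the exponential into two equal factors and use (10) and the definition of $\Lambda_0$:

$$\sum_{\lambda_j>\Lambda_0}|f(\lambda_j)|\varphi_j(x)^2\le CL(a_1/L)^{(d+2)/2}(L/a_1)^{d/2}\|f\|_\infty\le C\|f\|_\infty.\tag{12}$$

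By (i), $\|f\|_\infty^2\le CL^2A^{1/2}$ is small. Hence (11) and (12) imply

$$\frac12\le\sum_{0<\lambda_j\le\Lambda}f(\lambda_j)^2\varphi_j(x)^2\le2,\qquad \sum_{j\ge1}|f(\lambda_j)|\varphi_j(x)^2\le C\Lambda_0^{d/4}.$$

The last bound uses Cauchy–Schwarz and (10) for the modes below $\Lambda_0$.

**Step 4: contrasts.** The last bound gives $\sup h_f^2\le C\Lambda_0^{d/2}$. The functions $\bar\varphi_j/\sqrt2$, $j\ge1$, are orthonormal under $\mathfrak m\otimes\mathfrak m$. Under that law, $\mathbb Eh_f^2\in[2,8]$, $\sup_z\mathbb Eh_f(z,Z')^2\le16$, and the operator norm is at most $2\|f\|_\infty$. Passing to $P\otimes Q$, whose density lies in $[c_0^2,c_0^{-2}]$, changes each quantity by a bounded factor. □

## B PROOF OF THE UNIFORM NULL THEOREM

Since $t_b=1$ for $u<b\le m+1-u$, we have $m(m-2u)/2\le\Omega\le m^2/2$. Also $\sum_b\omega_b\sqrt{b-1}\ge\sqrt\Omega$, because $t_b\ge t_b^2$. This proves the lower bound in (3), and Cauchy–Schwarz gives the upper bound.

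*Proof of Theorem 3.1.* **Step 1: reduction to signs.** We use only that the pairs are independent and that their law is invariant under swapping coordinates. Given $\mathcal G$, the $\sigma_i$ are then independent fair signs. Let $Z_i^\circ$ be pair $i$ in increasing order. For $i\in I_b$,

$$\sigma_i\boldsymbol D_i=N_b^{-1}\sum_{j\le N_b}\sigma_j\boldsymbol h(Z_i^\circ,Z_j^\circ).$$

Thus $U_b$ depends only on $\mathcal G$ and the signs of earlier blocks. Conditionally on $\mathcal G$, we are in the setting of Lemma A.1.

**Step 2: the weights.** Take $\eta=\rho(um)^{-1/2}$, with $\rho\ge1$ to be chosen. For $b>u$, write $j=m+1-b$. Since $\Omega\ge m^2/4$, we have $\omega_b^2\le4t_b^2/m$. For $j\ge2$,

$$\sum_{i>b}\omega_i^2\ge\frac1m\sum_{1\le i\le j/2}\min(1,i/u)^2\ge\frac{cjt_b^2}{m}.$$

For $j=1$, we have $jt_b^2/m\le\eta^2$. Hence $s_b\ge c(\eta^2+jt_b^2/m)$ in all cases. Separating $j\le u$ from $j>u$ gives

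$$\sum_b\frac{\omega_b^4}{s_b^2}\le C\sum_{j\le u}\frac{j^4}{(\rho^2u+j^3)^2}+C\sum_{j>u}\frac1{(\rho^2/u+j)^2}\le C\rho^{-2/3},$$

$$\sum_b\frac{\omega_b^4}{s_b^{3/2}}\le\frac C{u\sqrt m}\sum_{j\le u}j^{-1/2}+\frac C{\sqrt m}\sum_{j>u}j^{-3/2}\le\frac C{\sqrt{um}}.$$

Choose an absolute $\rho$ that makes the first sum at most $c_*$. Lemma A.1 gives error $C/\sqrt{um}=CB/(n\sqrt\varepsilon)$ on all balls, which includes (4).

**Step 3: exponential moments.** We have $\|U_bx\|=\|x\|$ and $\cosh t\le e^{t^2/2}$. Successive conditioning gives $\mathbb E(e^{\langle x,\boldsymbol W_n\rangle}\mid\mathcal G)\le e^{\|x\|^2/2}$. Integrating over $x\sim N(0,2tI_L)$ proves (5).

**Step 4: the lower bound.** Take $P=Q=\mathfrak m$ and let $r(x)$ be the distance to a fixed point, whose law has no atoms. Use the kernel $k_1(x,x')=e^{\beta\{r(x)+r(x')\}}$. As $\beta\to\infty$, the observation with largest $r$ dominates each block and each witness. The sample label of a block's dominant observation is a fair sign independent of earlier blocks. Hence $W_n$ converges almost surely to $W=\sum_b\omega_b\xi_b$, where the $\xi_b$ are independent fair signs.

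The even function $F(x)=\int_{-1}^1(1-|t|)\cos(tx)\,\mathrm dt=4\sin^2(x/2)/x^2$ is continuous and has finite total variation. For $|x|\le1$, $0\le\cos x\le e^{-x^2/2-x^4/12}$. For standard normal $G$, it follows that

$$\mathbb EF(G)-\mathbb EF(W)\ge\int_{-1}^1(1-|t|)e^{-t^2/2}\big(1-e^{-t^4\sum_b\omega_b^4/12}\big)\,\mathrm dt\ge c\sum_b\omega_b^4\ge\frac cm.$$

For large finite $\beta$, half of this bound holds with $W_n$ in place of $W$. Integration by parts then bounds the Kolmogorov distance between $|W_n|$ and $|G|$ below by $c/m=cB/n$. □

## C PROOF OF THE POWER BOUND

*Proof of Theorem 3.2.* We may assume that $y$ exceeds a large absolute constant, since otherwise the claim is trivial. It suffices to bound the first coordinate $W_{n,1}$, which depends only on $k_1$.

**Step 1: the witnesses.** In the reproducing kernel Hilbert space of $k_1$, put $\zeta_i=k_1(X_i,\cdot)-k_1(Y_i,\cdot)$, $w=\mathbb E\zeta_i$ and $\Sigma=\mathbb E(\zeta_i\otimes\zeta_i)$. Then $\|w\|=\Delta_1$, $\|\zeta_i\|^2\le K$ and $\|\Sigma\|_{\rm op}^2\le\operatorname{tr}\Sigma^2=\Gamma_{11}\le\gamma^2$.

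Let $\xi_b=N_b^{-1}\sum_{j\le N_b}\zeta_j-w$. Sample means form a reverse martingale, and $N_b\ge\varepsilon n$ for $b>u$. For any bounded linear map $S$, the maximal inequality gives

$$\mathbb P\big(\max_{b>u}\|S\xi_b\|^2>x\big)\le\frac{\mathbb E\|S\zeta_1\|^2}{\varepsilon nx}.$$

Define the past-measurable events

$$E_b=\big\{|\langle w,\xi_b\rangle|\le\Delta_1^2/2,\ \ \langle\xi_b,\Sigma\xi_b\rangle\le\gamma\Delta_1^2,\ \ \|\xi_b\|^2\le K\Delta_1^2/\gamma\big\}.$$

Taking $S=\langle w,\cdot\rangle$, $\Sigma^{1/2}$ and the identity shows that all $E_b$, $b>u$, hold with probability at least $1-6/(\varepsilon y)$.

Given the past, the increments $D_{i,1}=\langle w+\xi_b,\zeta_i\rangle$, $i\in I_b$, are i.i.d. Let $\mu$ be their mean and $v^2$ their second moment. On $E_b$, using $\gamma\le2K$,

$$\mu\ge\Delta_1^2/2,\qquad v^2\le4\gamma\Delta_1^2,\qquad |D_{i,1}|\le H:=3K\Delta_1/\sqrt\gamma.$$

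Write $l=\log n$. Since $B\gamma\ge K\sqrt n\,l$, we also have

$$B\mu/H\ge l\sqrt y/6.\tag{13}$$

**Step 2: one block.** Put $S_b=\sum_{i\in I_b}D_{i,1}$ and $V_b=\sum_{i\in I_b}D_{i,1}^2$. Then $T_{b,1}=S_b/\sqrt{V_b}$ when $V_b>0$. On $E_b$, Bernstein's inequality gives

$$|S_b-B\mu|\le C(v\sqrt{Bl}+Hl),\qquad |V_b-Bv^2|\le CH(v\sqrt{Bl}+Hl)$$

with conditional probability at least $1-4n^{-3}$. Work on this event and fix a large absolute constant $C_1$.

Suppose first that $Bv^2\ge C_1H^2l$, and put $G_b=(S_b-B\mu)/(v\sqrt B)$. Then $|G_b|\le C\sqrt l$ and

$$|V_b/(Bv^2)-1|\le CH\sqrt l/(v\sqrt B)\le1/2.$$

For $|x|\le1/2$, we have $(1+x)^{-1/2}\ge0.8$ and $|(1+x)^{-1/2}-1|\le|x|$. Therefore

$$T_{b,1}\ge G_b+\frac{0.8B\mu-CHl}{v\sqrt B}\ge G_b+\frac{\sqrt B\mu}{2v}\ge G_b+\frac18\sqrt{\frac ym}.$$

The middle inequality uses (13) and the size of $y$.

Suppose instead that $Bv^2<C_1H^2l$. Then (13) gives $S_b\ge B\mu-CHl\ge B\mu/2$, while $V_b\le CH^2l$. Hence $T_{b,1}\ge c\sqrt{yl}\ge c\sqrt{y/m}$. Set $G_b=0$ in this case, and also outside $E_b$.

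**Step 3: summation.** The past determines which case occurs. The $G_b$ are therefore martingale differences with variance at most one. Since $\omega_b\le2/\sqrt m$, we have $\sum_b\omega_b\ge\sqrt m/2$. Outside an event of probability at most $6/(\varepsilon y)+4/n^2$,

$$W_{n,1}\ge c\sqrt y+\sum_b\omega_bG_b.$$

The last sum has variance at most one. Also $y\le n^2$, because $\Delta_1^2\le K$ and $\gamma\ge K/\sqrt n$. Chebyshev's inequality and $Q_n^{\rm BO}\ge W_{n,1}^2$ complete the proof. □

## D PROOF OF THE GROWING-GRID NONCENTRAL LIMIT

*Proof of Theorem 3.3.* **Step 1: whitening.** By triangular invariance, replacing $\boldsymbol h$ by $R^{-\top}\boldsymbol h$ leaves $\boldsymbol W_n$ unchanged. After this replacement,

$$\mathbb E\boldsymbol h\boldsymbol h^\top=I_L,\qquad \boldsymbol\nu_n=\sum_b\omega_b\sqrt{BN_b}\,\mathbb E\boldsymbol h.$$

Write $h_\ell=h_{f_\ell}$. Lemma A.3 applies to every combination of these coordinates with a unit coefficient vector. Maximizing part (i) over such vectors gives $\sum_\ell f_\ell(\lambda)^2\le CL\min(A,\lambda^{-1})^{d/2}$.

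Let $\boldsymbol g(z)=\mathbb E\boldsymbol h(z,Z')$. Its coordinates are $\sum_{0<\lambda_j\le\Lambda}f_\ell(\lambda_j)\theta_j\bar\varphi_j(z)$. Orthogonality and the density bounds yield

$$n\,\mathbb E\|\boldsymbol g(Z)\|^2\le C\tau_n.\tag{14}$$

**Step 2: block Gram matrices.** For $b>u$, let $H_b$ have rows $(BN_b)^{-1/2}\sum_{j\le N_b}\boldsymbol h(Z_i,Z_j)^\top$, $i\in I_b$. Split $H_b=H_b^0+H_b^1$, where $H_b^1$ has rows $(N_b/B)^{1/2}\boldsymbol g(Z_i)^\top$. We show that

$$x_b:=\|H_b^{0\top}H_b^0-I\|_F+\|H_b^1\|_F\qquad\text{satisfies}\qquad\mathbb Ex_b^2\le C\tau_n.\tag{15}$$

The second term is controlled by (14).

For the first, fix a unit vector $\boldsymbol c$ and put $h=\boldsymbol c^\top\boldsymbol h$ and $g=\boldsymbol c^\top\boldsymbol g$. The elements $\xi_j=h(\cdot,Z_j)-g$ of $L^2(P\otimes Q)$ are centered and i.i.d. With $F=N_b^{-1/2}\sum_{j\le N_b}\xi_j$,

$$\|H_b^0\boldsymbol c\|^2=B^{-1}\sum_{i\in I_b}F(Z_i)^2.$$

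This variable has mean $1-\mathbb Eg^2$. Conditioning on the past bounds its variance by $B^{-1}\mathbb EF(Z)^4+\operatorname{Var}\|F\|^2$, where $Z$ is an independent pair. Conditioning on $Z$ and using Lemma A.3(ii) gives

$$\mathbb EF(Z)^4\le C(1+\Lambda_0^{d/2}/N_b).$$

Let $\Sigma$ be the covariance operator of $\xi_1$. Then $\operatorname{tr}\Sigma\le1$, while Lemma A.3 gives $\|\xi_1\|\le C$ and $\|\Sigma\|_{\rm op}\le CLA^{d/2}$. Expanding $\|F\|^2$ into diagonal and off-diagonal terms gives

$$\operatorname{Var}\|F\|^2\le N_b^{-1}\mathbb E\|\xi_1\|^4+2\operatorname{tr}\Sigma^2\le C(N_b^{-1}+LA^{d/2}).$$

We have $N_b\ge\varepsilon n\ge B$, and $\mathbb Eg^2\le C/n$ for large $n$ by (14). Hence

$$\mathbb E(\|H_b^0\boldsymbol c\|^2-1)^2\le C\Big\{\frac1B\Big(1+\frac{\Lambda_0^{d/2}}{\varepsilon n}\Big)+LA^{d/2}\Big\}.$$

Polarization gives this bound for each entry of $H_b^{0\top}H_b^0-I$. Summing over the $L^2$ entries proves (15).

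**Step 3: removal of the normalizers.** Put $\boldsymbol S_b=H_b^\top\mathbf 1$ and $\boldsymbol V_n=\sum_b\omega_b\boldsymbol S_b$. With probability at least $1-Cm\tau_n$, every $x_b\le1/16$. On that event, $\|H_b^\top H_b-I\|_F\le4x_b$. Formula (1) and Lemma A.2(ii) then give $\|\boldsymbol T_b-\boldsymbol S_b\|\le6x_b\|\boldsymbol S_b\|$.

By Lemma A.2(i) and (14),

$$(\mathbb E\|\boldsymbol S_b\|^2)^{1/2}\le\sqrt{BN_b}\,\|\mathbb E\boldsymbol h\|+C\sqrt L.$$

Cauchy–Schwarz, (15) and (6) imply

$$\mathbb E\sum_b\omega_bx_b\|\boldsymbol S_b\|\le C\sqrt{\tau_n}\,\big(\|\boldsymbol\nu_n\|+\sqrt{mL}\big)\to0.$$

Thus $\|\boldsymbol W_n-\boldsymbol V_n\|\to0$ in probability.

**Step 4: coupling with symmetric pairs.** Let $\pi$ and $\bar\pi$ be the densities of $P\otimes Q$ and $Q\otimes P$. Independently for each $i$, swap the coordinates of $Z_i$ with probability $(\pi-\bar\pi)_+(Z_i)/\{2\pi(Z_i)\}$, and call the result $Z_i^*$. Its density is $(\pi+\bar\pi)/2$. A swap occurs with probability at most $C\|P-Q\|_{\rm TV}$.

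A swap only changes the sign of a contrast. The starred pairs therefore have the same second-moment matrix $I_L$ and satisfy the bounds in Lemma A.3(ii) and (iii), while their function $\boldsymbol g$ vanishes. Steps 2 and 3 apply to them and give $\|\boldsymbol W_n^*-\boldsymbol V_n^*\|\to0$ in probability.

The difference $\boldsymbol V_n-\boldsymbol V_n^*$ is a sum of the terms $\boldsymbol h(Z_i,Z_j)-\boldsymbol h(Z_i^*,Z_j^*)$, with squared coefficients summing to one. Its mean is $\boldsymbol\nu_n$. Each term vanishes unless one of its pairs is swapped, and $\sup_z\mathbb E\|\boldsymbol h(z,Z')\|^2\le CL$. Its second moment is thus at most $CL\|P-Q\|_{\rm TV}$. Its conditional mean given $(Z_i,Z_i^*)$ is $\boldsymbol g(Z_i)$. Lemma A.2(i) gives

$$\mathbb E\|\boldsymbol V_n-\boldsymbol V_n^*-\boldsymbol\nu_n\|^2\le CL\|P-Q\|_{\rm TV}+C\tau_n\to0.$$

Consequently $\|\boldsymbol W_n-\boldsymbol\nu_n-\boldsymbol W_n^*\|\to0$ in probability. The starred law is swap-invariant, so Section B shows that $\boldsymbol W_n^*$ is within $C/\sqrt m$ of $N(0,I_L)$ on all balls. By Step 1 of Lemma A.1, a spherical shell of width $\delta$ has Gaussian measure at most $C\delta$, for any center and dimension. Enlarge and shrink each radius by $\delta$, then let $n\to\infty$ and $\delta\downarrow0$. □

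## E PROOF OF OPTIMALITY

*Proof of Theorem 3.4.* Constants may now also depend on $L$, $\mu$ and $\kappa$.

**Step 1: the prior.** Put $a=a_1$, $N=\sum_{j\ge1}e^{-2a\lambda_j}\asymp a^{-d/2}$ and $s=\sqrt8\mu/(n\sqrt N)$. For independent fair signs $\xi_j$, define

$$F=\sqrt s\sum_{j\ge1}\xi_je^{-a\lambda_j/2}\varphi_j,\qquad F_0=\sqrt s\sum_{j\ge1}\xi_je^{-a\lambda_j/4}\varphi_j.$$

Then $F(x)=\int p_{a/4}(x,\cdot)F_0\,\mathrm d\mathfrak m$, and $p_{a/4}(x,\cdot)$ is a probability density bounded by $Ca^{-d/2}$. For $q>8/\kappa$, the inequalities of Jensen and Khintchine, together with (10), give

$$\mathbb E\|F\|_\infty^q\le Ca^{-d/2}\,\mathbb E\|F_0\|_q^q\le C_qa^{-d/2}(sa^{-d/2})^{q/2}\le C_qn^{2-\kappa q/4}\to0.$$

Choose $\delta_n\to0$ with $\mathbb P(\|F\|_\infty\le\delta_n)\to1$, and condition the prior on this event. Let $P$ and $Q$ have densities $1+F/2$ and $1-F/2$.

**Step 2: the hypotheses.** Every such alternative has $\theta_j^2=se^{-a\lambda_j}$. Under the uniform law, the second-moment matrix has entries $\Gamma^0_{\ell\ell'}=4\sum_{j\ge1}e^{-(a_\ell+a_{\ell'})\lambda_j}$. The vector $\boldsymbol d$ is $s/4$ times its first column. Therefore

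$$\boldsymbol d^\top(\boldsymbol\Gamma^0)^{-1}\boldsymbol d=\Delta_1^4/\Gamma_{11}^0=s^2N/4=2\mu^2/n^2.$$

Also $(1-\delta_n)^4\boldsymbol\Gamma^0\preceq\boldsymbol\Gamma\preceq(1+\delta_n)^4\boldsymbol\Gamma^0$, and $e_n\to1$. Thus $\|\boldsymbol\nu_n\|\to\mu$, both for the full grid and for the grid $\{a_1\}$.

By (10), $\sum_{j\ge1}e^{-a\lambda_j}\lambda_j^{-d/2}\le C\log n$. For either grid,

$$\tau_n\le C\{m/n+m^2n^{-\kappa}(\log n)^{d/2}+n^{-\kappa/2}\log n\}=o(1/m).$$

Since $\varepsilon\to0$ forces $m\to\infty$, condition (6) holds along every sequence of these alternatives. Applying Theorem 3.3 to $\{a_1\}$ gives $W_{n,1}\Rightarrow N(\mu,1)$ along every such sequence, and hence under the mixture. Under the null, Theorem 3.1 gives $W_{n,1}\Rightarrow N(0,1)$.

**Step 3: the likelihood ratio.** Let $\mathcal L_n$ be the likelihood ratio of the mixture to the uniform null, and let $\mathbb E_0$ denote null expectation. For independent draws $F,F'$ from the conditioned prior, $\mathbb E_0\mathcal L_n^2=\mathbb E(1+\langle F,F'\rangle/4)^{2n}$. Bound the integrand by $e^{n\langle F,F'\rangle/2}$ and remove the conditioning. This gives

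$$\mathbb E_0\mathcal L_n^2\le\{1+o(1)\}\prod_{j\ge1}\cosh(nse^{-a\lambda_j}/2)\le\{1+o(1)\}e^{\mu^2}.$$

Put $\varrho(x)=e^{\mu x-\mu^2/2}$ and $\varrho_H=\min(\varrho,H)$, and let $G$ be standard normal. Then $\mathbb E\varrho(G)^2=e^{\mu^2}$. Expanding the square and using the two weak limits from Step 2,

$$\limsup_n\mathbb E_0\{\mathcal L_n-\varrho_H(W_{n,1})\}^2\le\mathbb E\{\varrho(G)-\varrho_H(G)\}^2.$$

The right side tends to zero as $H\to\infty$. Hence $\mathbb E_0(\mathcal L_n-t)_+\to\mathbb E\{\varrho(G)-t\}_+$ for each $t>0$.

Let $\phi_n$ be the given tests and take $t=\varrho(z_{1-\alpha})$. Since $\phi_n\mathcal L_n\le t\phi_n+(\mathcal L_n-t)_+$,

$$\limsup_n\mathbb E_0\phi_n\mathcal L_n\le t\alpha+\mathbb E\{\varrho(G)-t\}_+=\Phi(\mu-z_{1-\alpha}).$$

For each $n$, choose an alternative from the prior whose power is at most the average power. This proves the bound. For $L=1$, attainment along every admissible sequence follows from Theorem 3.3, because $\nu_n\to\mu$ and balls in one dimension are intervals. □
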